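\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Grad}{\textsc{Grad}}

\title{Conditional limits to speeding up backpropagation\\ through the Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation differentiates a loss of the Kalman filter in $O(Nd^3)$ operations, for $N$ steps in dimension $d$. We ask how far this can be improved in a very favourable case: a time-invariant model and the loss $\sum_n\tr P_{n|n}$, which involves no data. Although doubling reaches $P_{N|N}$ in $O(\log N)$ matrix operations, we prove that computing the gradient to $b$ bits is \#P-hard. Under the Strong Exponential Time Hypothesis, it cannot be done in time $N^{1-\gamma}\poly(d,b)$ for any $\gamma>0$. We also determine how much accuracy this hardness requires. When $N$, $d$, the model, and the filter covariances and their inverses fit in a $b$-bit range, we compute $b$ bits of the gradient in time $2^{O(\sqrt{b\log d})}$, without any stability margin. For $b=p\log d$ this is $d^{O(\sqrt p)}$, and the order $\sqrt p$ is optimal under the Exponential Time Hypothesis.
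\end{abstract}

\section{Introduction}

The covariance parameters $P_0,Q,R$ of a Kalman filter (KF) are commonly tuned by gradient descent, so the price of tuning is essentially that of a gradient. For $N$ steps in dimension $d$, the sensitivity equations \cite{gupta} cost $O(Nd^5)$. For the likelihood, a smoother does better \cite{koopman}. Parellier, Barrau and Bonnabel \cite{pbb} obtained closed-form backward recursions that cost $O(Nd^3)$ for a general additive loss. Their class contains the error against a ground truth \cite{abbeel}, and the functions of the covariance used in active sensing \cite{benhamou}.

Later work treats square-root filters \cite{corenflos} and kernel hyperparameters \cite{colemont}, still step by step. Parallel scans \cite{sarkka} reduce the depth of the computation but not the work. Steady-state and autoregressive approximations \cite{solin,martens,mcleod} are cheaper, but their accuracy depends on how quickly the filter forgets.

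For a time-invariant model one may hope for much more. Doubling \cite{anderson} gives the $N$th iterate of the Riccati equation in $O(d^3\log N)$ operations, and the sum of $N$ iterates of a Lyapunov equation is just as cheap. It is natural to look for a doubling formula for the sum of $N$ Riccati iterates and for its gradient. We show that no efficient formula of this kind exists, under standard complexity assumptions. For the loss $\sum_n\tr P_{n|n}$, with inputs, covariances and outputs in a $b$-bit range, we establish the following.
\begin{itemize}
\item Computing the gradient is \#P-hard, even if all the filter covariances have condition number at most $4$.
\item Under the Strong Exponential Time Hypothesis (SETH), the factor $N$ in \cite{pbb} cannot be lowered to $N^{1-\gamma}$, whatever polynomial in $d$ and $b$ one pays in exchange.
\item Under the combinatorial clique hypothesis, combinatorial algorithms cannot lower the factor $d^3$ to $d^{3-\gamma}$, even by amortizing over a long horizon.
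\item The gradient can nevertheless be computed in time $2^{O(\sqrt{b\log d})}$ for every $N\le2^b$. For $b=p\log d$, the resulting exponent $O(\sqrt p)$ is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).
\end{itemize}
We also prove the SETH bound for two losses that involve data: the squared error against a ground truth, and the likelihood of a preprocessed record with missing measurements.

We know of no earlier lower bound of this kind for evaluating a given KF. Our reductions borrow the encoding of assignments by residues of time from Stockmeyer and Meyer \cite{sm}; Blondel and Portier \cite{bp} brought it to the zeros of linear recurrences. They also use the classical link between matrix inverses, determinants and walks in graphs, as in \cite{valiant}. The new ingredient is a time-invariant Riccati recursion that \emph{multiplies} periodic sequences, while its dimension is only proportional to the \emph{sum} of their periods. The algorithm starts from a known representation of Riccati iterates around a fixed point, see e.g.\ \cite{delmoral}. It adds a potential that cuts the horizon into few intervals, on each of which the recursion is nearly linear.

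Section \ref{sec:prelim} sets up the problem, Section \ref{sec:main} states the results, and Section \ref{sec:example} works out an example. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Matrix norms are spectral, $\preceq$ is the semidefinite order, and $\log$ is in base two.

\subsection{Kalman filter equations}

Consider $x_n=Fx_{n-1}+w_n$ and $y_n=Hx_n+v_n$, with $d\ge2$ states and at most $d$ outputs. The noise covariances are $Q\succeq0$ and $R\succ0$. Writing $P_n$ for $P_{n|n}$, the KF computes
\begin{align}
P_{n|n-1}&=FP_{n-1}F^T+Q, & S_n&=HP_{n|n-1}H^T+R,\nonumber\\
K_n&=P_{n|n-1}H^TS_n^{-1}, & P_n&=(I-K_nH)P_{n|n-1},\label{eq:kf}
\end{align}
and $\hat x_n=A_n\hat x_{n-1}+K_ny_n$, where $A_n=(I-K_nH)F$. When the covariances are invertible, $P_n=\Psi(P_{n-1})$ with
\begin{equation}\label{eq:psi}
\Psi(P)=\bigl((FPF^T+Q)^{-1}+J\bigr)^{-1},\qquad J=H^TR^{-1}H.
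\end{equation}

\subsection{Loss function}

Our main loss is the expected squared error accumulated by the filter,
\[
\Lc=\sum_{n=1}^N\tr P_n .
\]
Gradients with respect to symmetric matrices are taken symmetric. For this loss, the recursions of \cite{pbb} reduce to $\Lambda_N=I$, $\Lambda_{n-1}=I+A_n^T\Lambda_nA_n$ and
\begin{equation}\label{eq:back}
\frac{\partial\Lc}{\partial P_0}=A_1^T\Lambda_1A_1,\quad
\frac{\partial\Lc}{\partial Q}=\sum_{n=1}^N(I-K_nH)^T\Lambda_n(I-K_nH),\quad
\frac{\partial\Lc}{\partial R}=\sum_{n=1}^NK_n^T\Lambda_nK_n .
\end{equation}
No measurement appears, so there is no record of length $N$ that an algorithm would have to read.

\subsection{Accuracy and running time}

Let $b\ge2$ be an integer. An instance $(F,H,Q,R,P_0,N)$ is \emph{$b$-regular} if
\begin{enumerate}
\item[(R1)] $N,d,\|F\|,\|H\|,\|Q\|\le2^b$, and the eigenvalues of $R,P_0,\dots,P_N$ lie in $[2^{-b},2^b]$;
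\item[(R2)] the entries of $F,H,Q,R,P_0$ are integer multiples of $2^{-b}$.
\end{enumerate}
This says that the filter neither overflows nor underflows. It does not require $F$ to be stable or $P_n$ to settle within the horizon. The problem \Grad{} is the following: given $b$ and a $b$-regular instance, with $N$ in binary, return every entry of the gradients \eqref{eq:back} within $2^{-b}$. The input size is $\poly(d,b)$, and time is counted in bit operations.

We use the following standard hypotheses.
\begin{itemize}
\item SETH \cite{ip}: for every $\gamma>0$ there is $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\gamma)v})$.
\item ETH, in the equivalent form given by the sparsification lemma \cite{ipz}: for some $\alpha>0$, 3-SAT with $m$ clauses cannot be solved in time $O(2^{\alpha m})$.
\item The combinatorial clique hypothesis, see \cite{abv}: for no $k\ge3$ and $\gamma>0$ does a combinatorial algorithm detect $k$-cliques on $\nu$ vertices in time $O(\nu^{k-\gamma})$. The word ``combinatorial'' is informal and excludes Strassen-like methods, so we state the corresponding result as a reduction.
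\end{itemize}

\subsection{Periodic programs and their diagrams}\label{sec:diagram}

A \emph{periodic program} of length $r\ge1$ and width $D$ consists of matrices $M_j(t)\in\{0,1\}^{D\times D}$, for $1\le j\le r$ and $t\in\mathbb Z/T_j\mathbb Z$. Its output at time $n$ is
\[
c_n=\tr\bigl(M_1(n)M_2(n)\cdots M_r(n)\bigr)\ge0 .
\]
Its diagram has $d=D(r+1+\sum_jT_j)$ vertices, which will be the coordinates of the state. With $u$ ranging over $\{1,\dots,D\}$, they are the \emph{hubs} $(j,u)$ for $0\le j\le r$, and the \emph{ring vertices} $(j,t,u)$ for $1\le j\le r$ and $t\in\mathbb Z/T_j\mathbb Z$.

Let $F$ be the permutation matrix that fixes the hubs and sends $(j,t,u)$ to $(j,t+1,u)$. Define three symmetric adjacency matrices:
\begin{itemize}
\item $U$ joins the hub $(j-1,u)$ to $(j,0,u)$;
\item $V$ joins $(j,t,u)$ to the hub $(j,u')$ whenever $M_j(t)_{uu'}=1$;
\item $Z$ joins the hub $(0,u)$ to the hub $(r,u)$, so that $FZF^T=Z$.
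\end{itemize}
The diagram at time $n$ is the graph with adjacency matrix
\[
E_n=V+F^nUF^{-n},\qquad \|E_n\|\le d .
\]
In it, the hub $(j-1,u)$ is joined to $(j,n,u)$. Put the hubs $(j,u)$ in layer $2j$ and the vertices $(j,t,u)$ in layer $2j-1$. Edges join consecutive layers, so a walk from layer $0$ to layer $2r$ has at least $2r$ steps. The walks with exactly $2r$ steps are counted by $M_1(n)\cdots M_r(n)$. Hence
\begin{equation}\label{eq:walks}
\tr(E_n^kZ)=0\ \ (k<2r),\qquad \tr(E_n^{2r}Z)=2c_n,\qquad 0\le\tr(E_n^kZ)\le d^{k+1}\ \ (k\ge0).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Main mathematical theorems}

\begin{theorem}[Lower bounds for KF gradients]\label{thm:lower}
Restrict \Grad{} to instances where $F$ is a permutation matrix, $H$ is a multiple of $I$, $Q=0$, and the eigenvalues of $R,P_0,\dots,P_N$ lie in $[1/2,2]$. Ask only for $\partial\Lc/\partial R$.
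\begin{enumerate}
\item[(i)] This problem is \#P-hard under polynomial-time Turing reductions.
\item[(ii)] Under SETH, it has no algorithm running in time $O(N^{1-\gamma}(db)^C)$, for any constants $\gamma>0$ and $C$.
\item[(iii)] For all $a,\gamma>0$ there are an integer $k$ and a reduction, using only schoolbook matrix arithmetic, with the following property. It turns any algorithm running in time $Nd^{3-\gamma}b^{O(1)}$ on the instances with $N\ge d^a$ into one detecting $k$-cliques on $\nu$ vertices in time $O(\nu^{k-1})$.
\end{enumerate}
The same holds with $Q=2^{-b}I$ in place of $Q=0$.
\end{theorem}

\begin{theorem}[Cost of a given accuracy]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(i)] On all $b$-regular instances, \Grad{} can be solved deterministically in time $2^{O(\sqrt{b\log d})}$, and also in time $b^{O(d^2)}$. In particular, the instances with $b\le p\log d$ are solved in time $d^{O(\sqrt p)}$.
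\item[(ii)] Under ETH there are $c,p_0>0$ such that, for each fixed $p\ge p_0$, no algorithm solves the instances with $b\le p\log d$ in time $O(d^{c\sqrt p})$.
\end{enumerate}
\end{theorem}

\subsection{Numerical cost}

On regular instances, the recursions \eqref{eq:kf} and \eqref{eq:back} can be run with $O(b)$-bit numbers (Lemma \ref{lem:stab}). The method of \cite{pbb} thus solves \Grad{} in time $Nd^3b^{O(1)}$. By Theorem \ref{thm:lower}, its exponent of $N$ is optimal under SETH. Among combinatorial algorithms linear in $N$, its exponent of $d$ is optimal under the clique hypothesis. Some restriction is needed in the latter statement, because fast matrix multiplication speeds up each step.

The instances behind Theorem \ref{thm:lower}(ii) have $b=O(\log N)$, with a constant that depends on $\gamma$ and $C$. They therefore ask for an inverse polynomial accuracy of high degree. Theorem \ref{thm:upper} shows that high accuracy is unavoidable: the cost drops to $N^{o(1)}$ as soon as $b\log d=o(\log^2N)$. In the regime $b=p\log d$, step-by-step backpropagation may take $d^{p+3}$ operations, whereas the best possible exponent is $\Theta(\sqrt p)$ under ETH.

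\subsection{A filter that runs a periodic program}

The bounds above rest on the following closed form.

\begin{prop}\label{prop:closed}
Take $F,V,E_n$ as in Section \ref{sec:diagram}. Let $0<\eta\le1$, $0<\kappa\le1/(8d)$ and $\varepsilon=\eta\kappa$. Set
\begin{equation}\label{eq:model}
Q=0,\qquad H=\sqrt\eta\,I,\qquad R^{-1}=I-\kappa(V-FVF^T),\qquad P_0^{-1}=I-\varepsilon E_0 .
\end{equation}
Then $R,P_0\succ0$, and for all $n\ge0$,
\begin{equation}\label{eq:closed}
P_n^{-1}=(1+n\eta)I-\varepsilon E_n .
\end{equation}
\end{prop}

\begin{proof}
Both $R^{-1}$ and $P_0^{-1}$ are within $1/4$ of $I$. Since $Q=0$ and $F$ is orthogonal, \eqref{eq:psi} reads $P_n^{-1}=FP_{n-1}^{-1}F^T+\eta R^{-1}$. Therefore
\begin{equation}\label{eq:info}
P_n^{-1}=F^nP_0^{-1}F^{-n}+\eta\sum_{k=0}^{n-1}F^kR^{-1}F^{-k}.
\end{equation}
The sum telescopes to $nI-\kappa(V-F^nVF^{-n})$. The first term is $I-\varepsilon F^n(V+U)F^{-n}$. The two copies of $F^nVF^{-n}$ cancel.
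\end{proof}

The choice of $R$ holds the edges of $V$ still while those of $U$ rotate. The inverse of \eqref{eq:closed} then sums over the walks of the current diagram.

\subsection{Application to the ground-truth and NLL losses}

The two losses discussed in \cite{pbb} depend on data. One measures the discrepancy from a ground truth $x_n^*$, for which we take the squared error. The other is the negative log-likelihood (NLL). With $z_n=y_n-HF\hat x_{n-1}$,
\[
\Lc_{GT}=\sum_{n=1}^N\|\hat x_n-x_n^*\|^2,\qquad
\Lc_{NLL}=\sum_{n\in\mathcal O}\bigl(\ln\det S_n+z_n^TS_n^{-1}z_n\bigr).
\]
Here $\mathcal O\subseteq\{1,\dots,N\}$ is the set of times with a measurement, and the update is skipped at the other times. Reading a record costs $N$, but gradient descent needs to pay this only once. The next bounds do not come from reading.

\begin{theorem}\label{thm:data}
Assume SETH, and fix $\gamma>0$ and $C$. Neither task below can be done on $b$-regular instances, within $2^{-b}$, in time $O(N^{1-\gamma}(db)^C)$.
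\begin{enumerate}
\item[(i)] Compute $\partial\Lc_{GT}/\partial R$, given the instance and a $b$-bit initial estimate $\hat x_0$ of norm at most $2$, when it is known that $y_n=0$ and $x_n^*=0$ for all $n$.
\item[(ii)] Compute $\partial\Lc_{NLL}/\partial Q$ for a newly supplied $Q$, after time $O((Ndb)^C)$ has been spent preprocessing the rest of the model and a record with missing measurements.
\end{enumerate}
\end{theorem}

\section{A worked example}\label{sec:example}

\subsection{Setting}

Take width $D=1$, and let $T_1,\dots,T_r$ be the first $r$ primes. Set $M_j(n)=1$ if $n\equiv-1\pmod{T_j}$, and $M_j(n)=0$ otherwise. In the model \eqref{eq:model}, we follow the error covariance $(P_n)_{0r}$ between the first and last hubs.

\subsection{Results}

For any program of width one, these two hubs are connected in the diagram exactly when $c_n=1$. Indeed, if $M_j(n)=0$, no edge leaves the set formed by the layers up to $2j-2$ and the ring vertex $(j,n)$. By \eqref{eq:closed}, $P_n$ is a power series in $E_n$ with positive coefficients. So $(P_n)_{0r}$ is positive if $c_n=1$ and zero otherwise.

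For $r=2$ we have $d=8$. When $n\equiv5\pmod6$, the two hubs are the ends of a component that is a path on five vertices, and
\[
(P_n)_{02}=\frac{\varepsilon^4}{\lambda(\lambda^2-\varepsilon^2)(\lambda^2-3\varepsilon^2)},\qquad\lambda=1+n\eta .
\]
At all other times this entry vanishes. For $r=10$ we obtain a time-invariant filter with $140$ states, in which two errors are exactly uncorrelated until step $6\,469\,693\,229$, become correlated for one step, and decorrelate again. The lower bounds replace this coincidence of residues by a satisfying assignment or a clique.

\section{Conclusion}

A single Riccati iterate can be reached by doubling, but differentiating the sum of the iterates is \#P-hard. At high accuracy, and under SETH, the linear dependence on the horizon in \cite{pbb} is optimal even for time-invariant models. On regular instances with $b=p\log d$, the best exponent of $d$ is $\Theta(\sqrt p)$ under ETH.

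These are worst-case statements. The filters of Theorem \ref{thm:lower} stay in their transient over the whole horizon, and we have not tried to make the algorithm of Theorem \ref{thm:upper} practical. We prove no lower bound for the likelihood of a complete record. The sharp constant in front of $\sqrt p$ remains to be found.

\appendix
\section{Appendix: Derivation of the main results}

\subsection{Effect of perturbations}

\begin{lemma}\label{lem:stab}
There is an absolute constant $C_0$ with the following property. Suppose (R1) holds and $\rho\le2^{-C_0b}$. Perturb $P_0,Q,R$ by symmetric matrices of norm at most $\rho$. Allow also an error of norm at most $\rho$, preserving symmetry where it applies, in every matrix computed by the forward and backward recursions. Then each $P_n$, the loss $\Lc$ and the gradients \eqref{eq:back} change by at most $2^{C_0b}\rho$. For $P_n$ and $\Lc$, the same is true if $J$ is perturbed in \eqref{eq:psi}.
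\end{lemma}

\begin{proof}
We use the classical nonexpansiveness of the Riccati map, cf.\ \cite{bougerol}. The map $\Psi$ is monotone, and $\Psi(\lambda P)\preceq\lambda\Psi(P)$ for $\lambda\ge1$. Hence it does not increase the Thompson distance
\[
\min\{t\ge0:\ e^{-t}P\preceq P'\preceq e^tP\}.
\]
Suppose the perturbed covariance is within distance $1$ of $P_{n-1}$. Since $P_{n|n-1}\succeq P_n\succeq2^{-b}I$, all matrices and inverses used in the next step have norm $2^{O(b)}$. The perturbations in that step thus add at most $2^{O(b)}\rho$ to the distance. As $N\le2^b$, induction shows that $P_n$, $K_n$ and $A_n$ change by at most $2^{O(b)}\rho$.

Let $\Phi_{k,n}=A_k\cdots A_{n+1}$. The Joseph form of the update gives $A_nP_{n-1}A_n^T\preceq P_n$. So $\Phi_{k,n}P_n\Phi_{k,n}^T\preceq P_k$ and $\|\Phi_{k,n}\|\le2^b$. With tildes for perturbed quantities,
\[
\tilde\Phi_{k,n}-\Phi_{k,n}=\sum_{j=n+1}^k\tilde\Phi_{k,j}(\tilde A_j-A_j)\Phi_{j-1,n}.
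\]
Induction on $k-n$ gives $\|\tilde\Phi_{k,n}\|\le2^{b+1}$ and $\|\tilde\Phi_{k,n}-\Phi_{k,n}\|\le2^{O(b)}\rho$. Finally, $\Lambda_n=\sum_{k=n}^N\Phi_{k,n}^T\Phi_{k,n}$, and errors in the backward recursion are propagated by the $\tilde\Phi_{k,n}$. The claim follows from \eqref{eq:back}.
\end{proof}

\subsection{Reading a program from the derivative w.r.t.\ $R$}

\begin{lemma}\label{lem:read}
There is an absolute constant $C_1$ with the following property. Given a periodic program and $N\ge2$, one can build a $b$-regular instance of the kind described in Theorem \ref{thm:lower}, with
\[
d=D\Bigl(r+1+\sum_jT_j\Bigr),\qquad b\le C_1r(\log N+r\log d),
\]
such that any $2^{-b}$-approximation of $\partial\Lc/\partial R$ determines the integer $\Gamma_N=\sum_{n=1}^Nnc_n$. Building the instance and recovering $\Gamma_N$ take time $d^3b^{O(1)}$, by schoolbook arithmetic.
\end{lemma}

\begin{proof}
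Use the model \eqref{eq:model}. Let $\kappa$ be the largest power of $2$ that is at most $1/(8d)$. Let $\eta$ be the largest power of $4$ such that
\begin{equation}\label{eq:eta}
(2r+3)N^3d^{2r+1}\eta\le1/8 .
\end{equation}
Then $R^{-1},P_0^{-1},\dots,P_N^{-1}$ are all within $1/4$ of $I$.

Vary $R$ along the curve $R(t)^{-1}=R^{-1}-tZ$, whose velocity at $t=0$ is $RZR$. Since $FZF^T=Z$, \eqref{eq:info} gives
\begin{equation}\label{eq:dP}
P_n(t)^{-1}=P_n^{-1}-tn\eta Z,\qquad P_n'(0)=n\eta P_nZP_n .
\end{equation}
Consequently
\[
\Lc':=\tr\Bigl(\frac{\partial\Lc}{\partial R}RZR\Bigr)=\eta\sum_{n=1}^Nn\tr(P_n^2Z),
\qquad
P_n^2=\sum_{k\ge0}\frac{(k+1)\varepsilon^kE_n^k}{(1+n\eta)^{k+2}} .
\]
By \eqref{eq:walks}, the terms $k<2r$ contribute nothing to $\tr(P_n^2Z)$. The term $k=2r$ contributes $2(2r+1)\varepsilon^{2r}(1+n\eta)^{-2r-2}c_n$. As $\varepsilon d\le\eta/8$, the remaining terms add up to at most
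\[
d\sum_{k>2r}(k+1)(\varepsilon d)^k\le2(2r+2)d(\varepsilon d)^{2r+1}\le2(2r+1)\varepsilon^{2r}\,\eta d^{2r+1}.
\]
Moreover $c_n\le d^r$ and $0\le1-(1+n\eta)^{-2r-2}\le(2r+2)N\eta$. Therefore
\[
\Bigl|\frac{\tr(P_n^2Z)}{2(2r+1)\varepsilon^{2r}}-c_n\Bigr|\le(2r+3)N\eta d^{2r+1}.
\]
Multiply by $n$, sum, and use \eqref{eq:eta}. With $\sigma=2(2r+1)\eta\varepsilon^{2r}$, we obtain
\[
|\Lc'/\sigma-\Gamma_N|\le1/8,\qquad\log(1/\sigma)=O\bigl(r(\log N+r\log d)\bigr).
\]

It remains to enforce (R2). Let $b$ be a sufficiently large constant multiple of $r(\log N+r\log d)$, rounded to an integer. Compute $R$ and $P_0$ to $b$ bits, keeping them symmetric. This amounts to inverting two well-conditioned matrices. If desired, also replace $Q$ by $2^{-b}I$. The unrounded instance satisfies (R1) with $\lceil\log(Nd)\rceil$ in place of $b$. By Lemma \ref{lem:stab} with that parameter, the covariances and the gradient move by at most $\poly(N,d)2^{-b}$, and the gradient itself has norm $\poly(N,d)$. So the eigenvalues stay in $[1/2,2]$, and an approximate gradient gives $\Lc'$ within $\poly(N,d)2^{-b}\le\sigma/8$. Dividing by $\sigma$ and rounding returns $\Gamma_N$.
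\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Theorem \ref{thm:upper}(ii)}

\subsubsection{Counting}

Take a 3-CNF formula on $v$ variables, and let $p_1,\dots,p_v$ be the first $v$ primes. Following \cite{sm}, read $n\bmod p_i$ as the value of variable $i$. Build a program of width one as follows. For each $i$, a factor of period $p_i$ tests that this residue is $0$ or $1$. For each clause, a factor of period at most $p_v^3$ tests that the clause is satisfied.

Let $T=\prod_ip_i$. The sequence $c_n$ has period $T$. By the Chinese remainder theorem, the number of satisfying assignments is
\[
\sum_{n=1}^Tc_n=\frac{\Gamma_{2T}-2\Gamma_T}{T}.
\]
Here $r$, $d$ and $\log T$ are polynomial in the size of the formula. Two applications of Lemma \ref{lem:read} prove Theorem \ref{thm:lower}(i).

\subsubsection{Dependence on the horizon and on the accuracy}

The next encoding keeps the horizon proportional to the number of assignments.

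\begin{lemma}\label{lem:sat}
Fix $r$. Consider a CNF formula in which $v$ variables occur. Suppose its clauses are split into $r$ groups, each involving at most $w$ variables. In time $2^w$ times a polynomial, one can build a program of width one and length $r$, with $d=\Theta(2^w)$, and a horizon $N=\Theta(2^v)$, such that $\Gamma_N>0$ if and only if the formula is satisfiable. The implied constants depend only on $r$.
\end{lemma}

\begin{proof}
Put two variables in the same class if they occur in exactly the same groups. There are $g\le2^r$ classes, of sizes $\ell_1,\dots,\ell_g\le w$. By Bertrand's postulate, each interval $(2^{\ell_i},2^{\ell_i+g}]$ contains at least $g$ primes. So we can choose distinct primes $p_i$, one in each interval.

Read the $\ell_i$ lowest bits of $n\bmod p_i$ as an assignment to class $i$. Every assignment to the formula arises from some $1\le n\le N:=\prod_ip_i$, and $2^v\le N\le2^{v+g^2}$. Let $M_j(n)$ indicate that all the clauses of group $j$ are satisfied. The variables of that group form a union of classes, so $M_j$ has a period $T_j\le2^{w+g^2}$. Replacing $T_1$ by a multiple if needed gives $d=\Theta(2^w)$.
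\end{proof}

\emph{Proof of Theorem \ref{thm:lower}(ii).} We may assume $\gamma<1$ and $C\ge3$. Given a $k$-CNF formula, split its $v$ variables into $h=\lceil2Ck/\gamma\rceil$ blocks of size at most $\lceil v/h\rceil$. Assign each clause to a set of $k$ blocks that contains its variables. This gives $r=\binom hk$ groups, with $w=k\lceil v/h\rceil$.

Lemmas \ref{lem:read} and \ref{lem:sat} yield $N=\Theta(2^v)$, $d^C=O(2^{\gamma v/2})$ and $b=O(v)$. The supposed algorithm, together with the reduction, decides satisfiability in time $2^{(1-\gamma/2)v}\poly(v)$. This holds for every $k$, contradicting SETH. \qed

\medskip
\emph{Proof of Theorem \ref{thm:upper}(ii).} Let $r=\lfloor\sqrt{p/(3C_1)}\rfloor$. Choose $p_0$ so that $r>9/\alpha$ for $p\ge p_0$, where $\alpha$ is the ETH constant. Split the $m$ clauses of a 3-CNF formula into $r$ groups of at most $\lceil m/r\rceil$ clauses. Apply Lemma \ref{lem:sat} with $w=3\lceil m/r\rceil$ and $v\le3m$. For large $m$,
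\[
\log d=3m/r+O(1),\qquad\log N\le2r\log d .
\]
Lemma \ref{lem:read} then gives $b\le3C_1r^2\log d\le p\log d$, and the reduction takes time $2^{9m/r}\poly(m)$. Since $\sqrt p/r\le2\sqrt{3C_1}$, the choice $c=\alpha/(12\sqrt{3C_1})$ gives $d^{c\sqrt p}=O(2^{\alpha m/2})$. The total time would be $O(2^{\alpha m})$, contradicting ETH. \qed

\subsubsection{Dependence on the dimension}

We may assume $\gamma<1$. Choose an integer $s\ge8/\gamma$, then an integer $g\ge8$ with $g>a(s+2)$, and let $k=3s+g$. Consider a simple graph on $\{0,\dots,\nu-1\}$. Time will enumerate $g$ vertices of the clique. The other $3s$ will form a triangle of $s$-tuples, as in \cite{np}.

Choose distinct primes $p_1,\dots,p_g\in(\nu,2^g\nu]$, and let $\zeta_i(n)=(n\bmod p_i)\bmod\nu$. Every $g$-tuple of vertices equals $(\zeta_i(n))_i$ for some $1\le n\le N:=\prod_ip_i=\Theta(\nu^g)$. Index matrices by $s$-tuples of vertices, so that $D=\nu^s$, and define:
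\begin{itemize}
\item the constant matrix $M$, whose entry $(u,u')$ indicates that $u$ and $u'$ together form a clique on $2s$ distinct vertices;
\item the diagonal matrix $X_i(n)$, whose entry $u$ indicates that $\zeta_i(n)$ is adjacent to every vertex of $u$;
\item the matrix $Y_{ij}(n)$, equal to $I$ if $\zeta_i(n)$ and $\zeta_j(n)$ are adjacent, and to $0$ otherwise.
\end{itemize}
The program with output
\[
c_n=\tr\Bigl[\Bigl(\prod_{i<j}Y_{ij}(n)\Bigr)\bigl(X_1(n)\cdots X_g(n)M\bigr)^3\Bigr]
\]
has constant length and periods $O(\nu^2)$. We have $c_n>0$ exactly when the $\zeta_i(n)$ are distinct and extend to a $k$-clique. Hence $\Gamma_N>0$ exactly when the graph has a $k$-clique.

Lemma \ref{lem:read} gives $d=O(\nu^{s+2})$ and $b=O(\log\nu)$, so $N\ge d^a$ for large $\nu$. By the choice of $s$ and $g$, both $Nd^{3-\gamma}$ and $d^3$ are $O(\nu^{k-2})$. The total time is $O(\nu^{k-1})$, which proves Theorem \ref{thm:lower}(iii). \qed

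\subsection{Proof of Theorem \ref{thm:upper}(i)}

\subsubsection{Initialization}

It suffices to compute the value $\Lc$ within $2^{-b}$ in the stated time. Indeed, take finite differences in $P_0,Q,R$ along the positive semidefinite directions $(e_i+e_j)(e_i+e_j)^T$, which span the symmetric matrices. By Lemma \ref{lem:stab}, a step $2^{-\Theta(b)}$ gives the gradients from $O(d^2)$ values of $\Lc$, computed to $O(b)$ bits on $O(b)$-regular instances.

Next, replace $Q$ by $Q+\tau I$ and $J$ by $J+\tau I$, with $\tau=2^{-\Theta(b)}$. By Lemma \ref{lem:stab}, we can choose $\tau$ so that $\Lc$ moves by at most $2^{-b-2}$. From now on, all symbols refer to this modified recursion, which is that of a filter with $H=I$ and $R=J^{-1}$. The map $\Psi$ is now defined and monotone on all $P\succeq0$, and
\[
2^{-O(b)}I\preceq\Psi(P)\preceq\tau^{-1}I .
\]
In particular, $\Psi^n(0)$ increases to a fixed point $P_*$ that obeys the same bounds.

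\subsubsection{The recursion around the fixed point}

Define
\[
\Pi=FP_*F^T+Q,\quad S=\Pi+R,\quad A=RS^{-1}F=P_*\Pi^{-1}F,\quad
G_k=\sum_{i=0}^{k-1}(A^i)^TF^TS^{-1}FA^i .
\]
For $\Delta\succeq-P_*$ we have $\Psi(P_*+\Delta)=R-R(S+F\Delta F^T)^{-1}R$. The Woodbury identity then gives the case $k=1$ of the known formula
\begin{equation}\label{eq:floquet}
\Delta_k:=\Psi^k(P_*+\Delta)-P_*=A^k\Delta(I+G_k\Delta)^{-1}(A^k)^T .
\end{equation}
Since $G_{s+k}=G_s+(A^s)^TG_kA^s$, we have
\[
I+G_{s+k}\Delta=\bigl[I+(A^s)^TG_kA^s\Delta(I+G_s\Delta)^{-1}\bigr](I+G_s\Delta).
\]
Together with $X(I+YX)^{-1}=(I+XY)^{-1}X$, this proves \eqref{eq:floquet} by induction. Taking determinants also gives
\begin{equation}\label{eq:cocycle}
\det(I+G_{s+k}\Delta)=\det(I+G_s\Delta)\det(I+G_k\Delta_s).
\end{equation}

We now bound these matrices. Let $\theta=\tau/(2\|\Pi\|)\ge2^{-O(b)}$. Then $FP_*F^T\preceq(1-\theta)\Pi$, or equivalently $F^T\Pi^{-1}F\preceq(1-\theta)P_*^{-1}$. From $P_*=\Pi-\Pi S^{-1}\Pi$ we get
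\[
A^TP_*^{-1}A+G_1=F^T\Pi^{-1}F\preceq(1-\theta)P_*^{-1}.
\]
As $G_{k+1}=G_1+A^TG_kA$, induction yields
\begin{equation}\label{eq:bounds}
0\preceq G_k\preceq(1-\theta)P_*^{-1},\qquad\|A^k\|\le2^{O(b)}(1-\theta)^{k/2}.
\end{equation}
Thus $G_k$ has a limit $G_\infty$, and $G_k=G_\infty-(A^k)^TG_\infty A^k$. For every $\Delta\succeq-P_*$, the matrix $Y=G_k^{1/2}\Delta G_k^{1/2}$ satisfies
\begin{equation}\label{eq:inv}
I+Y\succeq\theta I,\qquad(I+G_k\Delta)^{-1}=I-G_k^{1/2}(I+Y)^{-1}G_k^{1/2}\Delta .
\end{equation}

\subsubsection{Cutting the horizon}

Write $\Delta_n=P_n-P_*$. This matrix may be indefinite, so we enclose it between two semidefinite ones. Let
\[
\Delta_n^-=\Psi^n(0)-P_*\preceq0,\qquad\Delta_n^+=\Psi^n(P_*+P_0)-P_*\succeq0 .
\]
By monotonicity, $\Delta_n^-\preceq\Delta_n\preceq\Delta_n^+$. Consider the potential
\[
f(n)=\ln\det(I+G_nP_0)-\ln\det(I-G_nP_*).
\]
Since $G_n$ increases, $f$ is nondecreasing. By \eqref{eq:bounds}, $0\le f(n)\le O(db)$.

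\begin{lemma}\label{lem:cut}
If $f(s+k)-f(s)\le\ln(1+\delta)$, then $\|G_k^{1/2}\Delta_sG_k^{1/2}\|\le\delta$.
\end{lemma}

\begin{proof}
Let $Y^\pm=G_k^{1/2}\Delta_s^\pm G_k^{1/2}$. Then $Y^+\succeq0$, and $-I\prec Y^-\preceq0$ by \eqref{eq:inv}. Applying \eqref{eq:cocycle} to $\Delta=P_0$ and to $\Delta=-P_*$ gives
\[
f(s+k)-f(s)=\ln\det(I+Y^+)-\ln\det(I+Y^-)\ge\ln(1+\|Y^+\|)+\ln(1+\|Y^-\|).
\]
So $\|Y^\pm\|\le\delta$, and the matrix of the statement lies between $Y^-$ and $Y^+$.
\end{proof}

Fix $0<\delta\le1/2$. We can evaluate $f(n)$ by repeated squaring. Let $\tilde f(n)$ be the computed value, accurate to $\delta/20$. Starting from $s=1$, we choose an interval $[s,t]$ as follows. If $\tilde f(N)-\tilde f(s)\le\delta/2$, take $t=N$. Otherwise, bisection finds $s\le t<N$ with
\[
\tilde f(t)-\tilde f(s)\le\delta/2<\tilde f(t+1)-\tilde f(s),
\]
and we start again from $t+1$. Each restart increases $f(s)$ by at least $0.4\delta$, so there are $O(db/\delta)$ intervals. On each of them $f(t)-f(s)\le0.6\delta\le\ln(1+\delta)$. Hence Lemma \ref{lem:cut} applies to all $0\le k\le t-s$.

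\subsubsection{Contribution of one interval}

Apply \eqref{eq:floquet} with $\Delta=\Delta_s$, and let $Y=G_k^{1/2}\Delta G_k^{1/2}$. For any $q\ge1$,
\[
\Delta(I+G_k\Delta)^{-1}=\Delta\sum_{i=0}^q(-G_k\Delta)^i+(-1)^{q+1}\Delta G_k^{1/2}Y^q(I+Y)^{-1}G_k^{1/2}\Delta .
\]
On the interval, the last term has norm at most $2^{O(b)}\delta^q$. By \eqref{eq:bounds} and $N\le2^b$, dropping it at every time changes $\Lc$ by at most $2^{O(b)}\delta^q$. This is below $2^{-b-2}$ for some $q=O(1+b/\log(1/\delta))$. We may therefore replace $\tr P_{s+k}$ by $\pi(A^k)$, where
\[
\pi(X)=\tr P_*+\sum_{i=0}^q\tr\Bigl(X\Delta\bigl[(X^TG_\infty X-G_\infty)\Delta\bigr]^iX^T\Bigr).
\]
This is a polynomial of degree at most $2q+2$ in the entries of $X$. The space of such polynomials has dimension
\[
\mu\le\min\bigl\{(d^2+1)^{2q+2},\ (2q+3)^{d^2}\bigr\}.
\]
The substitution $(\mathcal T\pi)(X)=\pi(AX)$ is a linear operator on that space, and
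\[
\sum_{k=0}^{t-s}\pi(A^k)=\bigl((I+\mathcal T+\dots+\mathcal T^{t-s})\pi\bigr)(I).
\]
In the monomial basis, we form $\pi$ and $\mathcal T$ in $\poly(\mu,d,b)$ operations. Doubling evaluates the geometric sum with $O(\log N)$ products of $\mu\times\mu$ matrices. Over all intervals, the number of operations is $\delta^{-1}\poly(\mu,d,b)$.

Taking $\delta=2^{-\lceil\sqrt{b\log d}\rceil}$ gives $q=O(\sqrt{b/\log d})$, because $b\ge\log d$. The count is then $2^{O(\sqrt{b\log d})}$. Taking $\delta=1/2$ instead gives $q=O(b)$ and the count $b^{O(d^2)}$.

\subsubsection{Fixed point and working precision}

We compute $P_*$ by the doubling algorithm \cite{anderson,sarkka}. Writing $P_n^-=\Psi^n(0)$, it represents the iterates as
\[
\Psi^n(P)=P_n^-+B_nP(I+W_nP)^{-1}B_n^T .
\]
It starts from $B_1=(I+QJ)^{-1}F$ and $W_1=F^T(Q+R)^{-1}F$, and uses
\[
P_{2n}^-=\Psi^n(P_n^-),\quad B_{2n}=B_n(I+P_n^-W_n)^{-1}B_n,\quad W_{2n}=W_n+B_n^TW_n(I+P_n^-W_n)^{-1}B_n .
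\]
All these matrices have norm $2^{O(b)}$. Indeed, $W_n\succeq0$ is the Fisher information about $x_0$ in $y_1,\dots,y_n$. It is at most the information in $x_1$, which is $F^TQ^{-1}F$. The bound on $B_n$ then follows from $B_n(I+W_n)^{-1}B_n^T\preceq\Psi^n(I)\preceq\tau^{-1}I$. The inverse of $I+P_n^-W_n$ is conjugate by $(P_n^-)^{1/2}$ to a contraction. By \eqref{eq:floquet}, \eqref{eq:bounds} and \eqref{eq:inv},
\[
\|P_n^--P_*\|+\|G_n-G_\infty\|\le2^{O(b)}(1-\theta)^n .
\]
So $O(b)$ doublings give $P_*$ and $G_\infty$ to any fixed polynomial number of bits in $d$ and $b$.

Each value of $f$, and the contribution of each interval, is computed afresh from the input. The computation is a sequence of $\poly(d,b)$ sums, products and inversions of matrices, and sums and products of polynomials. For $f$, it ends with two log-determinants of matrices controlled by \eqref{eq:inv}. Every exact intermediate result, inverses included, has norm $2^{\poly(d,b)}$. For the powers $\mathcal T^k$, this holds because their entries are coefficients of products of at most $2q+2$ entries of $A^kX$. Each operation therefore amplifies a sufficiently small error by at most $2^{\poly(d,b)}$, and $\poly(d,b)$ bits of working precision suffice. The resulting overhead is absorbed in both time bounds. \qed

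\subsection{Proof of Theorem \ref{thm:data}}

\subsubsection{Ground-truth loss}

Take the width-one program used for Theorem \ref{thm:lower}(ii), with the model of Lemma \ref{lem:read} and $Q=0$. Let $e_0,e_r$ be the basis vectors of the first and last hubs, and set $\hat x_0=P_0e_0$. Here $A_n=P_nFP_{n-1}^{-1}$, so on the zero record
\begin{equation}\label{eq:mean}
\hat x_n=P_nF^nP_0^{-1}\hat x_0=P_ne_0 .
\end{equation}
By \eqref{eq:dP}, the derivative of $\Lc_{GT}$ in the direction $RZR$ is
\[
2\eta\sum_{n=1}^Nn\bigl[(P_n^2)_{00}(P_n)_{r0}+(P_n^2)_{0r}(P_n)_{00}\bigr].
\]
All the entries involved are nonnegative. If $c_n=0$, the two hubs are disconnected (Section \ref{sec:example}) and the $n$th term vanishes. If $c_n=1$, then $(P_n)_{r0}\ge\varepsilon^{2r}(1+n\eta)^{-2r-1}\ge\varepsilon^{2r}/2$ and $(P_n^2)_{00}\ge1/2$. So the derivative is $0$ for an unsatisfiable formula, and at least $\eta\varepsilon^{2r}/2$ for a satisfiable one.

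By \eqref{eq:info} and the first equality in \eqref{eq:mean}, the first two derivatives of $\Lc_{GT}$ in $(P_0,R,\hat x_0)$ are bounded by $\poly(N,d)$ on a ball of constant radius. Rounding these inputs to $b$ bits, with $b$ as in Lemma \ref{lem:read}, thus preserves the gap. We conclude as for Theorem \ref{thm:lower}(ii).

\subsubsection{Likelihood with missing measurements}

We use the following consequence of SETH \cite{williams,ipz}. For every $\gamma'>0$ there is $c$ such that no $O(\nu^{2-\gamma'})$ algorithm decides, given two lists of $\nu$ vectors in $\{0,1\}^\ell$ with $\ell=\lceil c\log\nu\rceil$, whether a vector of the first list is orthogonal to a vector of the second.

\emph{The record.} Let $L=2\ell+3$. Encode a vector $a$ by the word
\[
(1,\,1,\,0,\,1-a_1,\,0,\,1-a_2,\,0,\,\dots,\,1-a_\ell,\,0)
\]
of length $L$. Given a collection of vectors, write $L$ zeros followed by their words. Let $\mathcal O$ be the set of positions of the ones. All measurements, and $\hat x_0$, are zero.

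To a query vector $z$, associate the set $\mathcal P=\{0,1\}\cup\{2i+1:z_i=1\}$. Two consecutive ones occur only at the start of a word. So a translate of $\mathcal P$ lies in $\mathcal O$ if and only if $z$ is orthogonal to a vector of the collection.

\emph{The model.} Let the state be a shift register $x_n=(\xi_n,\dots,\xi_{n-L+1})$ with $\xi_n\in\mathbb R^L$, so that $d=L^2$. Take $P_0=I$, $R=I$, $Q=\operatorname{diag}(\Omega,0,\dots,0)$ and
\[
y_n^{(j)}=\xi_{n-j}^{(j)}+v_n^{(j)},\qquad0\le j<L .
\]
Only $\Omega$ depends on the query. We set $\Omega=3I-E$, where $E$ is the adjacency matrix of the path through the elements of $\mathcal P$ in increasing order. Then $I\preceq\Omega\preceq5I$. Each $P_n$ is block diagonal, and each block is either $I$ or the inverse of $\Omega^{-1}$ plus a diagonal $0/1$ matrix. Its eigenvalues thus lie in $[1/2,5]$.

\emph{The gradient.} Thanks to the leading zeros, the initial state is never observed. Group the scalar measurements according to $t=n-j$. The groups are independent. The covariance of group $t$ is the principal submatrix of $4I-E$ on $\mathcal S_t=\{0\le j<L:t+j\in\mathcal O\}$. Hence
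\[
\Lc_{NLL}=\sum_t\ln\det\bigl((\Omega+I)[\mathcal S_t]\bigr).
\]
Let $\beta=\max\mathcal P$. The entry $(0,\beta)$ of the first block of $\partial\Lc_{NLL}/\partial Q$ is
\[
\sum_{t:\ 0,\beta\in\mathcal S_t}\ \sum_{k\ge0}4^{-k-1}\bigl(E[\mathcal S_t]^k\bigr)_{0\beta}.
\]
A walk from $0$ to $\beta$ must visit all of $\mathcal P$. So this entry is zero if no translate of $\mathcal P$ lies in $\mathcal O$, and at least $4^{-L}$ otherwise. Taking $b=2L+3+\lceil\log(Nd)\rceil$ makes the instance regular and separates the two cases.

\emph{Running time.} We may assume $C\ge1$ and $\gamma<1$. Split the first list into collections of at most $h=\lceil\nu^{1/(2C)}\rceil$ vectors. Each gives a record with $N=O(h\log\nu)$, $d=O(\log^2\nu)$ and $b=O(\log\nu)$. Preprocess every record, and query it with every vector of the second list. Up to logarithmic factors, the total time is
\[
\frac\nu h\bigl(h^C+\nu h^{1-\gamma}\bigr)=O\bigl(\nu^{3/2}+\nu^{2-\gamma/(2C)}\bigr).
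\]
The exponent does not depend on $c$, which contradicts SETH. \qed

\end{document}
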